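# The sharp last-iterate exponent of a norm-free step size for the multiple-set split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Zhao and Zong for the multiple-set split equality problem use a self-adaptive step size that requires no operator norms. We determine the cost of this rule at the last iterate, for consistent problems with closed convex sets in Hilbert spaces. Suppose that the steps are bounded away from zero and are at most a fraction $\theta\in(0,1)$ of the self-adaptive bound. For the parallel algorithm with fixed weights, we prove that the residual is $O(n^{-\gamma})$ for every $\gamma$ below

$$\gamma_\theta=\frac12-\frac12\left(\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\right)^2 .$$

An infinite-dimensional example, on which the parallel, cyclic and mixed algorithms coincide, rules out every exponent above $\gamma_\theta$. Thus the rate $n^{-1/2}$ of norm-based steps is lost for every $\theta$, and no positive exponent is valid on the whole admissible range. We also find the critical exponent under any prescribed bound on the norm of the coupling operator.

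**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Multiple-set split equality problem; Self-adaptive step size; Last iterate; Convergence rate; Lower bound; Hilbert space

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and nonempty closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$. The multiple-set split equality problem (MSEP) asks for

$$x^*\in\bigcap_{i=1}^pC_i,\qquad y^*\in\bigcap_{j=1}^rQ_j\qquad\text{with }Ax^*=By^*.\tag{1.1}$$

The case $p=r=1$ is due to Moudafi [1], and the case $B=I$ is the multiple-set split feasibility problem [2].

The simultaneous method of Moudafi and Al-Shemas [3] needs a step size below $2/(\|A\|^2+\|B\|^2)$. For split feasibility, López et al. [4] avoided operator norms by a rule of Polyak type [5]. Its counterpart for split equality (see [6]) is based on the quotient

$$\rho_n=\frac{\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}.$$

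We put $\rho_n=+\infty$ when $Ax_n=By_n$.

Zhao and Zong [7] used this quotient in one parallel, one cyclic and two mixed algorithms for firmly quasi-nonexpansive operators. For MSEP (1.1) and fixed weights, their parallel algorithm reads

$$\begin{cases}x_{n+1}=x_n-\tau_n\bigl[x_n-\sum_i\alpha_iP_{C_i}x_n+A^*(Ax_n-By_n)\bigr],\\ y_{n+1}=y_n-\tau_n\bigl[y_n-\sum_j\beta_jP_{Q_j}y_n-B^*(Ax_n-By_n)\bigr].\end{cases}\tag{1.2}$$

The step size satisfies

$$\epsilon<\tau_n<\min\{1,\rho_n\}-\epsilon,\tag{1.3}$$

except that a fixed $\tau\in(0,1)$ is used when $Ax_n=By_n$. The other three algorithms replace one or both weighted sums by a cyclically chosen projection. For all four, they proved weak convergence and $\|Ax_n-By_n\|\to0$, without stating a rate.

We measure progress by the residual $R$, defined by

$$R(x,y)^2=\sum_i\alpha_i\operatorname{dist}(x,C_i)^2+\sum_j\beta_j\operatorname{dist}(y,Q_j)^2+\|Ax-By\|^2 .$$

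The estimates of [7] imply that the best of the first $n$ iterates of (1.2) has residual $o(n^{-1/2})$. With the classical norm-based steps the residual decreases, so the last iterate has this rate too. We ask whether the same holds under (1.3).

Last-iterate rates are known for several related methods. Reich and Zalas [8] obtained $o(n^{-1/2})$ for cyclic projections onto subspaces. For nonsmooth convex minimization, Zamani and Glineur [9] showed that Polyak's step has worst-case last-iterate error of order $n^{-1/4}$. For stochastic gradient descent in the smooth interpolation regime, Attia et al. [10] proved upper bounds whose exponent depends on the step size, and Schliserman and Koren [11] obtained near-optimal bounds. These results do not settle the question for (1.2), whose objective is smooth and whose steps may exceed the usual stability limit. To our knowledge, no polynomial loss was known for this iteration.

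We consider consistent problems with $\|AA^*+BB^*\|\le L$ and steps $\epsilon\le\tau_n\le\theta\min\{1,\rho_n\}$. Definition 2.1 gives an explicit number $\gamma(\theta,L)$ with the following properties.

- For iteration (1.2), the residual is $O(n^{-\gamma})$ for every $\gamma<\gamma(\theta,L)$ (Theorem 3.1).
- For one problem with $p=r=1$ and $\tau_n=\theta\min\{1,\rho_n\}$, the quantity $\|Ax_n-By_n\|$ is not $O(n^{-\gamma})$ for any $\gamma>\gamma(\theta,L)$ (Theorem 4.1).
- We have $\gamma(\theta,L)=1/2$ exactly when $\theta\le2/(1+L)$, and $\gamma(\theta,L)=\gamma_\theta$ when $L\ge1/(1-\sqrt{1-\theta})$.

The upper bound compares each iterate with a weighted average of earlier ones. This device comes from Zamani and Glineur [12] and has a precursor in [13]. To reach the sharp exponent, we combine it with a metric built from the coupling operator.

The example brings in one new coordinate at each step, with a coefficient inversely proportional to the remaining time, as in the nonsmooth lower bound of Harvey et al. [14]. Here the new coordinates are driven by unstable oscillations across thin planar cones. Such oscillations are related to the edge-of-stability behavior described in [15].

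## 2 Preliminaries

### 2.1 Concepts

The metric projection onto a nonempty closed convex set $D$ satisfies

$$\langle z-P_Dz,\;P_Dz-z'\rangle\ge0,\qquad z'\in D.\tag{2.1}$$

We write $\Gamma$ for the solution set of (1.1). For $\theta\in(0,1)$, put

$$\sigma=\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}},\qquad \lambda_\theta=\frac1{1-\sqrt{1-\theta}} .$$

Then

$$\theta=\frac{4\sigma}{(1+\sigma)^2},\qquad\lambda_\theta=\frac{1+\sigma}{2\sigma},\qquad\frac2\theta-\lambda_\theta=\frac{1+\sigma}2.\tag{2.2}$$

**Definition 2.1** For $\theta\in(0,1)$ and $L>0$, let $\Lambda=\min\{L,\lambda_\theta\}$ and $\mu=2/\theta-\Lambda$. Define

$$k(\theta,L)=\begin{cases}0,&\theta(1+L)\le2,\\[2pt] \dfrac{\mu(1-\mu)}{\Lambda(\Lambda-1)},&\theta(1+L)>2,\end{cases}\qquad\gamma(\theta,L)=\frac{1-k(\theta,L)}2 .$$

*Remark 2.1* Both functions are continuous. Suppose that $\theta(1+L)>2$. Then $\Lambda>1$ and $1/2<\mu<1$. The number $k=k(\theta,L)$ is determined by $F_k(\Lambda)=0$, where

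$$F_k(\lambda)=k\lambda(\lambda-1)+\Bigl(\frac2\theta-\lambda\Bigr)\Bigl(\frac2\theta-\lambda-1\Bigr).$$

By (2.2), $F_{\sigma^2}(\lambda)=(1+\sigma^2)(\lambda-\lambda_\theta)^2$. Hence $0<k\le\sigma^2$, with equality exactly when $L\ge\lambda_\theta$. In that case $\gamma(\theta,L)=\gamma_\theta$.

### 2.2 Mathematical model

On $H=H_1\times H_2$, write $z=(x,y)$, $Gz=Ax-By$ and $M=G^*G$. Then $\|M\|=\|AA^*+BB^*\|$ and $\rho_n=\|Gz_n\|^2/\|Mz_n\|^2$.

Let the nonnegative weights $\alpha_i$ and $\beta_j$ each sum to one. For $\iota=(i,j)$, put $\pi_\iota=\alpha_i\beta_j$ and $D_\iota=C_i\times Q_j$. Define

$$g^\iota(z)=z-P_{D_\iota}z,\qquad g(z)=\sum_\iota\pi_\iota g^\iota(z),\qquad f(z)=g(z)+Mz .$$

Then

$$R(z)^2=\sum_\iota\pi_\iota\|g^\iota(z)\|^2+\|Gz\|^2 .$$

The map $f$ is the gradient of $R^2/2$ and is $(1+\|M\|)$-Lipschitz. Iteration (1.2) is the gradient method for this function.

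### 2.3 Auxiliary lemmas

**Lemma 2.1** *Let $(h_{ij}(\lambda))$ be a symmetric positive semidefinite $2\times2$ matrix depending continuously on $\lambda\in[0,L]$. If $0\le M\le LI$, then $\sum_{i,j}\langle h_{ij}(M)v_i,v_j\rangle\ge0$ for all $v_1,v_2\in H$.*

*Proof* Apply the functional calculus to the entries of the continuous square root of the matrix. □

The second lemma is a weighted Hardy inequality. Fix $\delta\in(0,1]$, $S\ge1$ and $\tau_0,\dots,\tau_N\in(0,1]$. Put

$$s_n=S+\sum_{j=n}^N\tau_j,\qquad b_{-1}=1,\qquad b_n-b_{n-1}=\frac{\delta\tau_n}{2s_n}\,b_n ,$$

with $s_{N+1}=S$. For sequences $v,w$ in a Hilbert space, indexed by $0,\dots,N$, define

$$[v,w]=\sum_{n=0}^N\tau_nb_n^2\langle v_n,w_n\rangle,\qquad\|v\|_*^2=[v,v],\qquad\bar v_n=\frac1{b_n}\sum_{j=0}^n(b_j-b_{j-1})v_j .$$

Thus $\bar v_n$ is a convex combination of $0,v_0,\dots,v_n$. Averaging commutes with bounded linear operators.

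**Lemma 2.2** *We have $\|\bar v\|_*\le\delta\|v\|_*$ and $b_N^2\ge\bigl((s_0+1)/(S+1)\bigr)^\delta$.*

*Proof* Let $W_n=b_n\bar v_n$ and $W_{-1}=0$. Then

$$\begin{aligned}s_{n+1}\|W_n\|^2-s_n\|W_{n-1}\|^2&\le-\tau_n\|W_n\|^2+2s_n\langle W_n,W_n-W_{n-1}\rangle\\&=\tau_nb_n^2\bigl(\delta\langle\bar v_n,v_n\rangle-\|\bar v_n\|^2\bigr).\end{aligned}$$

Summation gives $\|\bar v\|_*^2\le\delta[\bar v,v]$, which proves the first claim. For the second, sum the inequalities

$$2\log\frac{b_n}{b_{n-1}}\ge\frac{\delta\tau_n}{s_n}\ge\delta\log\frac{s_n+1}{s_{n+1}+1}.\qquad\square$$

## 3 Upper bounds for the parallel algorithm

This section uses the following assumptions.

(A1) $\Gamma\ne\emptyset$ and $\|AA^*+BB^*\|\le L$.

(A2) The sets are closed and convex, and the weights do not depend on $n$.

(A3) For some $\epsilon>0$ and $\theta\in(0,1)$, we have $\epsilon\le\tau_n\le\theta\min\{1,\rho_n\}$ for all $n$.

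**Algorithm 3.1** Given $z_0\in H$, set $z_{n+1}=z_n-\tau_nf(z_n)$ for $n\ge0$.

We abbreviate $f(z_n)$, $g(z_n)$ and $g^\iota(z_n)$ to $f_n$, $g_n$ and $g_n^\iota$.

*Remark 3.1* Since $\rho_n\ge1/L$, the choice $\tau_n=\theta\min\{1,\rho_n\}$ satisfies (A3). In general, (A3) gives $\tau_n\|Mz_n\|^2\le\theta\|Gz_n\|^2$, and hence

$$\frac{\tau_n}2\|f_n\|^2\le\theta\bigl(\|g_n\|^2+\|Gz_n\|^2\bigr)\le\theta R(z_n)^2.\tag{3.1}$$

For $z^*\in\Gamma$, (2.1) gives $\langle f_n,z_n-z^*\rangle\ge R(z_n)^2$. As in [7], it follows that

$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-2(1-\theta)\tau_nR(z_n)^2,$$

so $\sum_nR(z_n)^2<\infty$.

The value of the exponent comes from the following scalar inequality.

**Lemma 3.1** *Let $\theta(1+L)>2$, $k=k(\theta,L)$, $\delta=1-k$ and $\ell(\lambda)=\lambda(1+\lambda)$. There are rational functions $a$ and $m$ without poles in $[0,L]$, with $m(0)=1$ and $m\ge0$ on $[0,L]$, such that*

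$$g(z-g)+k\lambda\Bigl(1-\frac{\tau\lambda}\theta\Bigr)z^2+\delta\ell(\lambda)\bigl(z-a(\lambda)f\bigr)^2\le m(\lambda)f\Bigl(z-\frac\tau2f\Bigr)\tag{3.2}$$

*whenever $\lambda\in[0,L]$, $\tau\in[0,\theta]$, $z,f\in\mathbb R$ and $g=f-\lambda z$.*

*Proof* The right side minus the left side equals

$$\Psi_\tau=k\lambda^2\Bigl(1+\frac\tau\theta\Bigr)z^2-ezf+\Bigl(1-\delta\ell a^2-\frac{m\tau}2\Bigr)f^2,\qquad e=1+2\lambda-2\delta\ell a-m .$$

This is affine in $\tau$, so it suffices to check $\tau=0$ and $\tau=\theta$.

*Case 1: $L\ge\lambda_\theta$.* Here $k=\sigma^2$ and $\mu=(1+\sigma)/2$. Put

$$a=\frac1{\lambda+\mu},\qquad m=\frac{\mu+k\lambda}{\lambda+\mu},\qquad X=\frac{\mu+\sigma\lambda}{\lambda+\mu}.$$

Expanding and using (2.2), we find

$$1-\delta\ell a^2=X^2,\qquad e=2\sigma\lambda X,\qquad X^2-\theta m=(1-\theta)\frac{(\mu-\sigma\lambda)^2}{(\lambda+\mu)^2}.$$

Therefore $\Psi_0=(\sigma\lambda z-Xf)^2$ and $\Psi_\theta\ge\frac12(2\sigma\lambda z-Xf)^2$.

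*Case 2: $L<\lambda_\theta$.* Put $a=\theta/2$ and $m=1+2\lambda-\theta(\delta\ell+2k\lambda^2)$. Then

$$\begin{aligned}\Psi_0&=k\lambda^2(z-\theta f)^2+\Bigl(1-\frac{\theta^2}4(\delta\ell+4k\lambda^2)\Bigr)f^2,\\ \Psi_\theta&=2k\lambda^2\Bigl(z-\frac\theta2f\Bigr)^2+\frac{\theta^2}4F_k(\lambda)f^2 .\end{aligned}$$

Since $\lambda\le\lambda_\theta$, $k\le\sigma^2$ and $\lambda_\theta>1$,

$$\delta\ell+4k\lambda^2=(1+3k)\lambda^2+(1-k)\lambda\le(1+3\sigma^2)\lambda_\theta^2+(1-\sigma^2)\lambda_\theta=\frac4{\theta^2}.$$

Thus $\Psi_0\ge0$. The function $F_k$ is convex, with $F_k(L)=0$ and $F_k(\lambda_\theta)\le0$. Hence $F_k\ge0$ on $[0,L]$, and $\Psi_\theta\ge0$. Finally, $m$ is concave, $m(0)=1$, and $F_k(L)=0$ gives $m(L)=2\mu-1>0$. □

**Theorem 3.1** *Assume* (A1)–(A3), *and let $\gamma<\gamma(\theta,L)$. The sequence generated by Algorithm 3.1 satisfies*

$$R(z_N)\le C\operatorname{dist}(z_0,\Gamma)\,N^{-\gamma},\qquad N\ge1,$$

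*where $C$ depends only on $\theta$, $L$, $\epsilon$ and $\gamma$.*

*Proof* Enlarging $L$ if necessary, we may assume $\theta(1+L)\ge2$ without changing $\gamma(\theta,L)$. Choose $\theta'\in(\theta,1)$ with $\gamma(\theta',L)>\gamma$, and take $k,\delta,a,m$ from Lemma 3.1 for the pair $(\theta',L)$. Thus $k>0$ and $\delta>2\gamma$. Below, $a$, $m$ and $\ell$ denote the operators $a(M)$, $m(M)$ and $\ell(M)$.

Since $G$ vanishes on $\Gamma$, we may translate so that $P_\Gamma z_0=0$. Fix $N$ and use the notation of Lemma 2.2, with $S$ to be chosen at the end. Until then, constants are independent of $N$ and $S$. Put

$$V=\sum_\iota\pi_\iota\|g^\iota-g\|_*^2,\qquad\mathcal R^2=\sum_{n=0}^N\tau_nb_n^2R(z_n)^2=V+\|g\|_*^2+\|Gz\|_*^2 .$$

*Step 1: convexity.* The point $\bar z_n-\bar g_n^\iota$ is a convex combination of points of $D_\iota$. By (2.1),

$$\langle g_n^\iota,z_n-\bar z_n\rangle\ge\langle g_n^\iota,g_n^\iota-\bar g_n^\iota\rangle.\tag{3.3}$$

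Sum with the weights $\pi_\iota\tau_nb_n^2$, and write $g^\iota=g+(g^\iota-g)$. The mixed terms cancel. Lemma 2.2, applied to $g^\iota-g$, gives

$$[g,z-\bar z]\ge[g,g-\bar g]+kV.\tag{3.4}$$

*Step 2: summation by parts.* Let $E_n=b_n(z_n-\bar z_n)$. Then $E_0=z_0$ and $E_{n+1}=E_n-\tau_nb_nf_n$. We use this recursion to define $E_{N+1}$. For every bounded self-adjoint operator $T$,

$$\langle TE_n,E_n\rangle-\langle TE_{n+1},E_{n+1}\rangle=2\tau_nb_n^2\Bigl\langle Tf_n,\;z_n-\bar z_n-\frac{\tau_n}2f_n\Bigr\rangle.\tag{3.5}$$

Taking $T=I$ and using (3.1) and (3.3), we get

$$\|E_{n+1}\|^2-\|E_n\|^2\le2\tau_nb_n^2\Bigl(\sum_\iota\pi_\iota\|g_n^\iota\|\,\|\bar g_n^\iota\|+\|Gz_n\|\,\|G\bar z_n\|\Bigr).$$

By the Cauchy–Schwarz inequality and Lemma 2.2, the number $\mathcal E=\max_{0\le n\le N+1}\|E_n\|$ satisfies

$$\mathcal E^2\le\|z_0\|^2+2\mathcal R^2.\tag{3.6}$$

For any sequence $v$, the definitions give

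$$b_n\bar f_n=\frac\delta2\sum_{j=0}^n\frac{E_j-E_{j+1}}{s_j},\qquad[f,\bar v]=\sum_{j=0}^N\frac{\delta\tau_jb_j}{2s_j}\langle E_j-E_{N+1},v_j\rangle .$$

Abel summation bounds the norm of the first expression by $\mathcal E/s_n$. Since $\sum_n\tau_n/s_n^2\le1/S$, we obtain

$$\|\bar f\|_*\le\frac{\mathcal E}{\sqrt S},\qquad|[f,\bar v]|\le\frac{\mathcal E}{\sqrt S}\|v\|_* .\tag{3.7}$$

Set $\Delta=\|z_0\|^2+\mathcal E\mathcal R/\sqrt S$.

*Step 3: the coupling residual.* Put $w_n=z_n-af_n$. Lemmas 2.1 and 3.1, together with $\tau_n\|Mz_n\|^2\le\theta\|Gz_n\|^2$, give

$$\langle g_n,z_n-g_n\rangle+k\Bigl(1-\frac\theta{\theta'}\Bigr)\|Gz_n\|^2+\delta\langle\ell w_n,w_n\rangle\le\Bigl\langle mf_n,\;z_n-\frac{\tau_n}2f_n\Bigr\rangle .$$

Sum with the weights $\tau_nb_n^2$. Using (3.4), and (3.5) with $T=m\ge0$, we obtain

$$kV+k\Bigl(1-\frac\theta{\theta'}\Bigr)\|Gz\|_*^2+\delta[\ell w,w]\le C\|z_0\|^2+[mf,\bar z]-[g,\bar z-\bar g].\tag{3.8}$$

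Substituting $g=f-Mz$ and $z=w+af$ gives the identity

$$[mf,\bar z]-[g,\bar z-\bar g]=[\ell w,\bar w]+[f,\bar v]+[g+a\ell w,\bar f],$$

where $v_n=(m-I-M+a\ell)z_n$.

By Lemma 2.2 applied to $\ell^{1/2}w$, the first term on the right is at most $\delta[\ell w,w]$. The rational functions $m-1-\lambda+a\ell$ and $a\ell$ vanish at $\lambda=0$. Also $\|Mz_n\|+\|f_n\|\le CR(z_n)$. Hence $\|v\|_*$ and $\|g+a\ell w\|_*$ are at most $C\mathcal R$. Now (3.7) and (3.8) yield

$$V+\|Gz\|_*^2\le C\Delta.\tag{3.9}$$

*Step 4: conclusion.* By (3.4), Lemma 2.2, (3.5) with $T=I$, and (3.1),

$$[g,g-\bar g]\le[f,z-\bar z]\le\tfrac12\|z_0\|^2+\theta\bigl(\|g\|_*^2+\|Gz\|_*^2\bigr).$$

Since $\bar g=\bar f-M\bar z$, estimates (3.7) and (3.9) give

$$(1-\theta)\|g\|_*^2\le C\Delta+\sqrt L\,\|g\|_*\|Gz\|_* .$$

It follows from (3.9) and (3.6) that

$$\mathcal R^2\le C\Delta\le C'\|z_0\|^2+C'S^{-1/2}\mathcal R^2 .$$

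Choose $S$ with $C'S^{-1/2}\le1/2$. Then $\epsilon b_N^2R(z_N)^2\le\mathcal R^2\le2C'\|z_0\|^2$. Lemma 2.2 gives $b_N^2\ge(\epsilon N/(S+1))^\delta$, and the theorem follows. □

The next statement shows that a loss of rate requires both long steps and nonaffine sets.

**Proposition 3.1** *Assume* (A1)–(A3). *If $\theta(1+L)\le2$, or if all the sets are affine, then $R(z_n)=o(n^{-1/2})$.*

*Proof* In the first case the descent lemma shows that $R(z_n)^2$ is nonincreasing. It is summable by Remark 3.1, and so it is $o(1/n)$.

In the second case, translate a solution to the origin. Then $f$ is a positive linear operator and $R(z)^2=\langle f(z),z\rangle$. Split $z_n=z_n'+z_n''$ according to the spectral sets $[0,1]$ and $(1,\infty)$ of $f$. The sequence $R(z_n')^2$ is nonincreasing and summable, hence $o(1/n)$. By (3.1) and $R(z_n'')\ge\|z_n''\|$,

$$\|z_{n+1}''\|^2\le\bigl(1-2\epsilon(1-\theta)\bigr)\|z_n''\|^2+2R(z_n')^2 .$$

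Thus $\|z_n''\|^2=o(1/n)$ as well. □

## 4 Lower bounds for the parallel, cyclic and mixed algorithms

Until Theorem 4.1, assume $\theta(1+L)>2$. Take $\Lambda,\mu,k$ from Definition 2.1, fix $\kappa\in(0,k)$, and put

$$q=\theta\Lambda-1=1-\theta\mu\in(0,1).$$

We begin in the plane, with the cone $K=\{(u,\xi):|\xi|\le\eta u\}$, where $\eta>0$ is small. For $u>0$,

$$(I-P_K)(u,\xi)=\frac{(|\xi|-\eta u)_+}{1+\eta^2}\,(-\eta,\operatorname{sign}\xi).$$

Consider a step of size $\theta$ along the negative of $(I-P_K)(u,\xi)+(d,\Lambda\xi)$, where $d\in\mathbb R$. It reverses the sign of $\xi$. With $v=|\xi|/\eta$ and $\vartheta=\theta/(1+\eta^2)$, the step becomes

$$u^+=u+\vartheta\eta^2(v-u)_+-\theta d,\qquad v^+=qv+\vartheta(v-u)_+ .\tag{4.1}$$

In the region $v\ge u$, its linear part is

$$J=\begin{pmatrix}1-\vartheta\eta^2&\vartheta\eta^2\\-\vartheta&q+\vartheta\end{pmatrix}.$$

**Lemma 4.1** *For sufficiently small $\eta$, the matrix $J$ has eigenvalues $1<\zeta<\zeta'$, with $\zeta\le1+(1-q)/4$. The eigenvalue $\zeta$ has an eigenvector $(1,\chi)$ with $\chi>1$. Moreover:*

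(a) *If $u>0$ and $qu\le v\le\chi u$, then $(u',v')=J^{-1}(u,v)$ satisfies $u/\zeta\le u'\le v'\le\chi u'$.*

(b) *For $i\ge0$, let $\hat v_i=q^i$, and let $\hat v_{-i}$ be the second coordinate of $J^{-i}(1,1)$. Then*

$$2\theta\kappa\,\Lambda(\Lambda-1)\,\eta^2\sum_{i\in\mathbb Z}\hat v_i^2<1 .$$

*Proof* At $\eta=0$ the eigenvalues are $1$ and $q+\theta>1$, with eigenvectors $(1,1/(1-\mu))$ and $(0,1)$. Hence $\chi\to1/(1-\mu)$ as $\eta\to0$. The first row of $J$ gives

$$\zeta=1+\vartheta\eta^2(\chi-1)=1+\Bigl(\frac{\theta\mu}{1-\mu}+o(1)\Bigr)\eta^2 .$$

For (a), write $(u,v)$ as a nonnegative combination of $(1,q)=J(1,1)$ and $(1,\chi)$, and apply $J^{-1}$.

For (b), expand $(1,1)$ in the two eigenvectors. This gives

$$\hat v_{-i}=\Bigl(\frac1{1-\mu}+o(1)\Bigr)\zeta^{-i}+O\bigl((\zeta')^{-i}\bigr)$$

uniformly in $i\ge0$, where $\zeta'$ stays away from $1$. Therefore $\eta^2\sum_i\hat v_i^2\to1/(2\theta\mu(1-\mu))$, and the expression in (b) tends to $\kappa/k<1$. □

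Fix such an $\eta$. The sequence $\hat v$ describes an orbit that oscillates across $K$, moves away from the vertex, and finally enters the cone. We now couple $N$ such orbits so that one enters its cone at each step.

**Proposition 4.1** *For all large $N$, there are a polyhedron $\Pi_N\subset\mathbb R^{2N+3}$ containing $0$, a matrix $A_N$ with $\|A_N\|^2=\Lambda$, and a point $x_0$ such that the sequence*

$$x_{n+1}=x_n-\theta\bigl(x_n-P_{\Pi_N}x_n+A_N^*A_Nx_n\bigr)\tag{4.2}$$

*satisfies*

$$\|x_0\|\le N^{(1-\kappa)/2+o(1)},\qquad\|A_Nx_N\|\ge1,$$

*and*

$$0<\|A_N^*A_Nx_n\|\le\|A_Nx_n\|\qquad\text{for all }n\ge0.\tag{4.3}$$

*Proof* All asymptotic notation refers to $N\to\infty$ and is uniform in the indices $n$ and $j$. Constants may depend on $\theta,L,\kappa,\eta$.

*Step 1: the data.* Put

$$S=\lceil\log^3N\rceil,\qquad N'=N+\lceil\log^2N\rceil,\qquad s_n=N+S-n,\qquad\omega=\sqrt{2\theta\kappa}.$$

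Define $c_0,\dots,c_N>0$ by $\theta\sum_{j\le n}c_j^2=\kappa/(2s_n)$ for $0\le n\le N$. Then

$$\omega c_j=\frac\kappa{\sqrt{s_js_{j-1}}}\quad(j\ge1),\qquad\sum_{j=0}^Nc_j^2=O(1/S).\tag{4.4}$$

Write $x=(u^0,\dots,u^N;\xi^1,\dots,\xi^N;w^1,w^2)$, and define

$$A_Nx=\Bigl(\sum_{j=0}^Nc_ju^j,\ \sqrt\Lambda\,\xi,\ \sqrt{\tfrac{1-e^{-1/N}}\theta}\,w^1,\ \sqrt{\tfrac{1-e^{-2/N}}\theta}\,w^2\Bigr),$$

$$\Pi^0=\{x:(u^j,\xi^j)\in K\text{ for }1\le j\le N\}.$$

The rows of $A_N$ are orthogonal, so $\|A_N\|^2=\Lambda$ for large $N$.

We first construct an orbit for $\Pi^0$ up to time $N'$, of the form

$$\xi_n^j=(-1)^n\eta v_n^j,\qquad w_n=(t_n,t_n^2),\qquad t_n=e^{-n/N}.$$

These $w_n$ satisfy their part of (4.2). The pair $Y_n^j=(u_n^j,v_n^j)$ must satisfy (4.1) with $d=c_j\sum_ic_iu_n^i$.

*Step 2: a backward recursion.* Set $\phi_N=\psi_N=1$, and put $Y_j^j=\omega\psi_j(1,1)$ for $1\le j\le N$. For $n=N-1,\dots,0$, require

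$$\begin{aligned}Y_n^j&=J^{-1}\bigl(Y_{n+1}^j+(\theta c_j\phi_n,0)\bigr)\qquad(n<j\le N),\\ \psi_n&=(1-\omega c_{n+1})\psi_{n+1}+\frac\kappa{2s_n}\phi_n,\\ \phi_n&=\psi_n+\sum_{j>n}c_ju_n^j .\end{aligned}\tag{4.5}$$

Substituting the first two lines into the third gives a linear equation for $\phi_n$ with coefficient $1+O(1/S)$. Hence the recursion is well defined. We claim that, for $n<N$,

$$\phi_n=(1+o(1))\psi_n,\qquad\frac{\psi_n}{\psi_{n+1}}=1-\frac{\kappa+o(1)}{2s_n}.\tag{4.6}$$

Give $\mathbb R^2$ a Euclidean norm $|\cdot|$ in which two eigenvectors of $J$ are orthonormal. Put $\mathcal Y_n=(\sum_{j>n}|Y_n^j|^2)^{1/2}$ and $C_0=\omega|(1,1)|$, and choose $C_1$ with $C_1+C_0<\zeta C_1$. Suppose that $\psi_{n+1}>0$ and $\mathcal Y_{n+1}\le C_1\psi_{n+1}$, as holds for $n=N-1$. The first line of (4.5) gives

$$\zeta\mathcal Y_n\le(C_1+C_0)\psi_{n+1}+O(S^{-1/2})|\phi_n| .$$

The other two lines, (4.4) and the Cauchy–Schwarz inequality then give

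$$\phi_n=\psi_{n+1}+O(S^{-1/2})(\psi_{n+1}+|\phi_n|).$$

Thus $\phi_n=(1+O(S^{-1/2}))\psi_{n+1}$, and the second line of (4.5) yields (4.6). For large $N$ it follows that $\psi_n>0$ and $\mathcal Y_n\le C_1\psi_n$. This closes the induction.

For $N\le n\le N'$, put $\phi_n=\psi_n=(1-\kappa/(2S))^{n-N}$. Fix $a\in(\kappa/2,1/2)$. By (4.6), for large $N$,

$$\psi_0=N^{-\kappa/2+o(1)},\qquad0<\psi_n\le1,\qquad\psi_j\le(1+1/S)^{|n-j|}\psi_n\tag{4.7}$$

for $0\le j,n\le N'$, and

$$\psi_n\le\psi_j(s_j/s_n)^a\qquad(j\le n\le N').\tag{4.8}$$

Complete the definition by setting $u_0^0=\psi_0/c_0$ and, for $j\le n<N'$,

$$u_{n+1}^j=u_n^j-\theta c_j\phi_n\quad(j\ge0),\qquad v_{n+1}^j=qv_n^j\quad(j\ge1).\tag{4.9}$$

Forward induction, using the second line of (4.5), gives $\psi_n=\sum_{j\le\min\{n,N\}}c_ju_n^j$. Hence $\phi_n=\sum_{j=0}^Nc_ju_n^j$ for all $n\le N'$. In particular $\|A_Nx_N\|\ge\phi_N=1$. Moreover,

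$$\|x_0\|=O(\sqrt N\,\psi_0+1)\le N^{(1-\kappa)/2+o(1)}.$$

*Step 3: the sequence is an orbit for $\Pi^0$.* In view of (4.1), it suffices to show that $0<u_n^j\le v_n^j$ for $n\le j$, and $0<v_n^j\le u_n^j$ for $j\le n\le N'$.

Fix $j\ge1$. For $n\le j$, we prove by backward induction that

$$u_n^j\le v_n^j\le\chi u_n^j,\qquad u_n^j\ge\frac{2\theta}{1-q}\,c_j\psi_n .\tag{4.10}$$

This holds at $n=j$, because $c_j=o(1)$. Suppose it holds at $n+1$, and put $\tilde u=u_{n+1}^j+\theta c_j\phi_n$. Since $0<\phi_n\le2\psi_{n+1}$,

$$u_{n+1}^j\le\tilde u\le(2-q)u_{n+1}^j .$$

As $q(2-q)\le1$, we get $q\tilde u\le v_{n+1}^j\le\chi\tilde u$. Lemma 4.1(a) gives the first part of (4.10). Since $\psi_{n+1}\ge\psi_n$ and $\phi_n\ge\psi_n/2$, it also gives

$$u_n^j\ge\frac{\tilde u}\zeta\ge\frac1\zeta\Bigl(\frac{2\theta}{1-q}+\frac\theta2\Bigr)c_j\psi_n\ge\frac{2\theta}{1-q}\,c_j\psi_n .$$

Now let $j\le n\le N'$. By (4.4), (4.6) and (4.8),

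$$\theta c_j\phi_n\le(1+o(1))\frac{\omega\psi_j}{2s_j}\Bigl(\frac{s_j}{s_n}\Bigr)^a .$$

Each of these terms is $O(\psi_j/S)$. Their sum over $n$ is at most $(1+o(1))\,\omega\psi_j/(2-2a)$, and $2-2a>1$. Consequently, for some constant $c>0$,

$$u_n^j\ge c\psi_j\qquad(j\le n\le N'),\tag{4.11}$$

and $u_{n+1}^j\ge qu_n^j$ for $j\le n<N'$. Since $v_j^j=u_j^j$, (4.9) gives $v_n^j\le u_n^j$.

*Step 4: the step size test up to time $N'$.* For $n\ge j$, we have $v_n^j=\omega\psi_j\hat v_{n-j}$. For $n<j$,

$$Y_n^j=\omega\psi_jJ^{-(j-n)}(1,1)+\theta c_j\sum_{i=n}^{j-1}\phi_iJ^{-(i-n+1)}(1,0).$$

The last term is $O(c_j\psi_n)$ by (4.6) and (4.7). Therefore

$$\frac{\|\xi_n\|}{\psi_n}\le\eta\omega\Bigl(\sum_{i\in\mathbb Z}(1+1/S)^{2|i|}\hat v_i^2\Bigr)^{1/2}+O(S^{-1/2}).$$

Since $\hat v_i$ decays geometrically in both directions, the sum tends to $\sum_i\hat v_i^2$. Lemma 4.1(b) gives, for large $N$,

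$$\Lambda(\Lambda-1)\|\xi_n\|^2\le\Bigl(1-\sum_jc_j^2\Bigr)\phi_n^2 .$$

Equivalently,

$$\phi_n^2\sum_jc_j^2+\Lambda^2\|\xi_n\|^2\le\phi_n^2+\Lambda\|\xi_n\|^2 .$$

The last two rows of $A_N$ have norm at most one. Hence the second inequality of (4.3) holds for $n\le N'$. We also have $\|\xi_n\|=O(1)$.

*Step 5: stopping the oscillation.* We add one constraint, which acts only at time $N'$ and makes $\xi$ exactly zero. Note that $\|\xi_{N'}\|=O(q^{N'-N})$ is smaller than every fixed power of $1/N$.

Let $\nu=(2t_{N'},-1)$. For some $c'>0$ and all integers $n\ge0$ with $n\ne N'$,

$$\langle\nu,(t_n,t_n^2)-w_{N'}\rangle=-(t_n-t_{N'})^2\le-2c'N^{-2}.\tag{4.12}$$

Define

$$h=\Bigl(0;\,-\frac q\theta\xi_{N'};\,N^{-3}\nu\Bigr),\qquad\tilde x=x_{N'}-h,\qquad\Pi_N=\Pi^0\cap\{x:\langle h,x-\tilde x\rangle\le0\}.$$

If a point $x$ has $\|\xi\|=O(1)$ and $\langle\nu,w-w_{N'}\rangle\le-c'N^{-2}$, then

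$$\langle h,x-\tilde x\rangle\le-c'N^{-5}+O(N^{-6})<0.\tag{4.13}$$

This applies to the origin, so $0\in\Pi_N$. It also applies to $P_{\Pi^0}x_n$ for $n<N'$, because this projection preserves $w$ and does not increase $\|\xi\|$. Hence $P_{\Pi_N}x_n=P_{\Pi^0}x_n$ for $n<N'$, and the orbit is unchanged up to time $N'$.

By (4.11) and $|\xi_{N'}^j|=\eta\omega\psi_jq^{N'-j}$, the point $\tilde x$ belongs to $\Pi^0$. It is the projection of $x_{N'}$ onto the added half-space, so $P_{\Pi_N}x_{N'}=\tilde x$. Now (4.2) gives

$$\xi_{N'+1}=0,\qquad w_{N'+1}=(t_{N'+1},t_{N'+1}^2)-\theta N^{-3}\nu .$$

We claim that, for all $n>N'$,

$$\xi_n=0,\qquad\|w_n-(t_n,t_n^2)\|\le\theta N^{-3}\|\nu\| .$$

If this holds at time $n$, then (4.12) and (4.13) give $P_{\Pi_N}x_n=P_{\Pi^0}x_n$. This point has $\xi=0$ and the same $w$. Hence $\xi_{n+1}=0$ and $w_{n+1}^i=e^{-i/N}w_n^i$, which proves the claim.

On the subspace $\xi=0$, we have $\|A_N^*A_Nx\|\le\|A_Nx\|$. Finally, $w_n^1>0$ for all $n$, which gives the strict inequality in (4.3). □

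**Theorem 4.1** *Let $\theta\in(0,1)$ and $L>0$. There are an instance of MSEP* (1.1) *in separable Hilbert spaces, with $p=r=1$ and satisfying* (A1), *and a starting point with the following properties. Algorithm 3.1 with $\tau_n=\theta\min\{1,\rho_n\}$ has $Ax_n\ne By_n$ and $\rho_n\ge1$ for all $n$, and*

$$\limsup_{n\to\infty}\frac{\log\|Ax_n-By_n\|}{\log n}=-\gamma(\theta,L).\tag{4.14}$$

*Proof* Write $\gamma=\gamma(\theta,L)$, and first suppose $\theta(1+L)>2$. For each $i\ge1$, apply Proposition 4.1 with $\kappa$ close to $k$ and with $N_i\ge2^{i^2}$ so large that the starting point has norm at most $N_i^{\gamma+1/i}$. Multiply this point and its polyhedron by $2^{-i}N_i^{-\gamma-1/i}$. The whole orbit is multiplied by the same factor.

Let $H_1$ be the Hilbert direct sum of these spaces. Let $C\subset H_1$ be the product of the scaled polyhedra, and put $A_\infty=\bigoplus_iA_{N_i}$. The scaled starting points form a vector $x_0\in H_1$. Each factor of $C$ contains $0$, so $P_C$ acts blockwise. Therefore the sequence

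$$x_{n+1}=x_n-\theta(x_n-P_Cx_n+A_\infty^*A_\infty x_n)$$

satisfies $0<\|A_\infty^*A_\infty x_n\|\le\|A_\infty x_n\|$ for all $n$, and $\|A_\infty x_{N_i}\|\ge N_i^{-\gamma-2/i}$.

If $\theta(1+L)\le2$, take instead $C=H_1=\ell^2$ and $x_0=(1/i)_{i\ge1}$. Let $A_\infty$ be diagonal, with squared entries $2^{-i}\min\{1,L\}$. Again $0<\|A_\infty^*A_\infty x_n\|\le\|A_\infty x_n\|$. At $n=2^i$, the $i$th coordinate gives $\|A_\infty x_n\|\ge cn^{-1/2}/\log n$ with $c>0$.

In both cases, set

$$H_2=H_1,\qquad Q=-C,\qquad A=B=A_\infty/\sqrt2,\qquad y_0=-x_0 .$$

Then $(0,0)\in\Gamma$ and $\|AA^*+BB^*\|=\|A_\infty\|^2\le L$. By induction, Algorithm 3.1 generates $(x_n,-x_n)$, with

$$\rho_n=\frac{\|A_\infty x_n\|^2}{\|A_\infty^*A_\infty x_n\|^2}\ge1,\qquad\tau_n=\theta,\qquad Ax_n-By_n=\sqrt2A_\infty x_n .$$

Hence the limit superior in (4.14) is at least $-\gamma$. Theorem 3.1 gives the reverse inequality. □

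We can now return to the original rule (1.3).

**Corollary 4.1** *Consider rule* (1.3) *with $0<\epsilon<1/2$ and exceptional step $0<\tau\le1-\epsilon$. Put*

$$\gamma^*=\frac{2\sqrt\epsilon}{(1+\sqrt\epsilon)^2}.$$

(i) *For every consistent MSEP and every $\gamma<\gamma^*$, each run of* (1.2) *obeying this rule has $R(x_n,y_n)=O(n^{-\gamma})$.*

(ii) *For every $\gamma>\gamma^*$ and all $p,r\ge1$, there are a consistent MSEP, a starting point and a constant step size obeying this rule such that all four algorithms of* [7], *with any weights, satisfy*

$$\limsup_{n\to\infty}n^\gamma\|Ax_n-By_n\|=\infty .$$

*Proof* For (i), assumption (A3) holds with $\theta=1-\epsilon$ and lower bound $\min\{\epsilon,\tau\}$. Apply Theorem 3.1 with $L=\max\{\|M\|,\lambda_\theta\}$, and note that $\gamma_{1-\epsilon}=\gamma^*$.

For (ii), choose $\theta\in(\epsilon,1-\epsilon)$ with $\gamma_\theta<\gamma$, and apply Theorem 4.1 with $L=\lambda_\theta$. Since $1\le\rho_n<\infty$, the step $\tau_n=\theta$ satisfies (1.3), and the exceptional step is never used. With $C_i=C$ and $Q_j=Q$ for all $i,j$, the four algorithms coincide. □

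## 5 Results and discussion

For fixed $\theta$, the critical exponent has three regimes.

| Bound on $\Vert AA^*+BB^*\Vert$ | Critical exponent $\gamma(\theta,L)$ |
|---|---|
| $L\le2/\theta-1$ | $\dfrac12$ |
| $2/\theta-1<L<\lambda_\theta$ | $\dfrac12-\dfrac{(2-\theta L)(\theta L+\theta-2)}{2\theta^2L(L-1)}$ |
| $L\ge\lambda_\theta$ | $\gamma_\theta$ |

The loss begins exactly when the rule permits steps above the classical limit $2/(1+L)$. Large operator norms are not needed. For $\theta\ge3/4$, the worst example has $\|A\|=\|B\|\le1$. The exponent $\gamma_\theta$ equals $4/9$ at $\theta=3/4$ and $20/121$ at $\theta=0.99$. Corollary 4.1 shows that the small margin $\epsilon$ in (1.3) determines the guaranteed exponent, which is asymptotic to $2\sqrt\epsilon$.

Projections satisfy the operator assumptions of [7], so the lower bound also applies to the four fixed-point theorems of that paper. The upper bound is proved only for projections and for the parallel algorithm with fixed weights. We do not decide whether it holds at the critical exponent itself when $\theta(1+L)>2$.

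The example uses a specially chosen unstable orbit and makes no claim about typical starting points. Its large residuals occur at sparse times. By Remark 3.1, retaining the iterate with the smallest residual restores the rate $o(n^{-1/2})$.

## 6 Conclusion

For consistent convex problems and fixed weights, we have determined the critical last-iterate exponent of the parallel algorithm of Zhao and Zong, for every step fraction and every bound on the coupling operator. The matching example also covers their cyclic and mixed algorithms. Their conclusion $\|Ax_n-By_n\|\to0$ therefore cannot be strengthened to any single polynomial rate over the full range of admissible step sizes.

## References

1. Moudafi, A.: Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
2. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
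3. Moudafi, A., Al-Shemas, E.: Simultaneous iterative methods for split equality problems and application. Trans. Math. Program. Appl. **1**, 1–11 (2013)
4. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
6. Dong, Q.L., He, S., Zhao, J.: Solving the split equality problem without prior knowledge of operator norms. Optimization **64**(9), 1887–1906 (2015)
7. Zhao, J., Zong, H.: Solving the multiple-set split equality common fixed-point problem of firmly quasi-nonexpansive operators. J. Inequal. Appl. **2018**, 83 (2018)
8. Reich, S., Zalas, R.: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843
9. Zamani, M., Glineur, F.: Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195
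10. Attia, A., Schliserman, M., Sherman, U., Koren, T.: Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274
11. Schliserman, M., Koren, T.: Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469
12. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134
13. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: International Conference on Machine Learning (2013)
14. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: Conference on Learning Theory (2019)
15. Cohen, J.M., Kaur, S., Li, Y., Kolter, J.Z., Talwalkar, A.: Gradient descent on neural networks typically occurs at the edge of stability. In: International Conference on Learning Representations (2021)
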